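# Decentralized Identification of Non-Gaussian Errors-in-Variables Systems Without Joint Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which information structures allow a network of agents to identify a linear errors-in-variables MIMO system from local statistics. The signals are driven by an i.i.d. vector innovation with unknown law and arbitrarily dependent components. They are measured in white noise of unknown law and Gaussian noise of unknown spectrum. We first consider stable models, rational or not, in which the innovation is sub-Gaussian and every signal responds to all of its directions without dead time. It is proved that such a model is identifiable within this class, for all noises, if and only if three conditions hold: every signal is measured; the innovation has no independent Gaussian component; and either the graph of jointly measured signals is connected or the innovation law has no linear symmetry modulo Gaussian terms. In the last case no two signals need ever be measured together. For finite-order models with known orders and input autoregressive order at least two, finitely many single-signal cumulants are shown to suffice for generic parameters and generic innovation cumulants. Under moment, sampling and connectivity assumptions, a consensus algorithm then converges almost surely at every agent, at the rate $o(t^{-\delta})$ for every $\delta<1/2$.

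## I. INTRODUCTION

A model of a large scale system describes relations between signals, while in a sensor network different signals are acquired by different agents. The basic question of decentralized identification is therefore how much has to be measured jointly.

Stanković, Stanković and Stipanović [1] posed this problem for errors-in-variables systems with $m$ inputs and $n$ outputs. Their agents exchange local covariance estimates, but not measurements. Their Assumption A4 requires every input-input pair and every input-output pair to be available to some agent, which amounts to $nm+m(m-1)/2$ pairs. Related second-order work derives conditions on the overlap between recordings [2] or on the pairs recorded together [3].

Non-Gaussianity has been known to help in errors-in-variables problems since Reiersøl [4], but the resulting methods use joint input-output statistics, e.g., [5]. Blind identification covers a scalar innovation [6], square multichannel models [7], and finite impulse responses driven by independent sources [8]. Closest to our question are the static models of [9], [10], which are identified from unpaired samples when the mixing matrix at each site has full column rank. In [9] the sites are matched through independent, asymmetric and pairwise different sources. With one scalar response, static identifiability is largely open even for independent sources [11].

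Here an agent may have a single noisy sensor, and the $m$ innovation components may be arbitrarily dependent, as in [1]. The results are the following.

- Under the sub-Gaussianity, rank and dead time assumptions A1)–A3), and in the absence of a Gaussian component, the law of *one scalar signal* determines its $m$ transfer functions and all innovation cumulants of order at least three, up to a change of basis (Theorem 1).
- Within the class A1)–A3), a necessary and sufficient condition for identifiability is obtained for every information structure (Theorem 2). If the innovation law has no symmetry, it is enough that each signal is measured by someone.
- For the model of [1] with any $n,m$, known orders and input autoregressive order at least two, finitely many single-signal cumulants generically determine all parameters (Theorem 3). Under the moment, network and sampling assumptions A4)–A6), a consensus algorithm recovers them (Theorem 4).

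We know of no earlier result of these kinds for dependent innovation components. The price, relative to [1], is non-Gaussianity and stronger moment conditions.

Several ideas are borrowed. The description of ambiguities by a symmetry group is familiar in source separation, e.g., [12]. Studying laws through the zeros of their entire characteristic functions is classical [13]. Lemma 2 is a tensor version of the Darmois–Skitovich elimination [14]. The dimension count in Theorem 3 is of the type used in [15], and expanding truncations come from [16].

Section II states the problem and the algorithm. Identifiability is treated in Section III, and convergence in Section IV.

## II. PROBLEM DEFINITION AND ALGORITHM FORMULATION

The model of [1] is

$$A(z)y(t)=B(z)u(t),\qquad P(z)u(t)=Q(z)\varepsilon(t),\tag{1}$$

where $y(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $z$ is the backward shift. The polynomial matrices $A,B,P,Q$ have degrees at most $\nu_a,\nu_b,\nu_p,\nu_q$, with $\nu_b\ge1$. They satisfy $A(0)=I$, $B(0)=0$ and $P(0)=Q(0)=I$. The matrices $A$ and $P$ are diagonal and nonsingular for $|z|\le1$. The free coefficients form a vector $\theta$ in an open semialgebraic set $\Theta\subset\mathbb R^\ell$. The innovations $\varepsilon(t)\in\mathbb R^m$ are i.i.d., with zero mean and covariance $R>0$.

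The $n+m$ signals $x(t)=[y(t+1)^T\ u(t)^T]^T$ satisfy

$$x(t)=\sum_{s\ge0}H_s\varepsilon(t-s),\qquad \sum_s\|H_s\|<\infty,\tag{2}$$

where $H(z)=\sum_sH_sz^s$ has the blocks $z^{-1}A^{-1}BP^{-1}Q$ and $P^{-1}Q$. Its $k$-th row is denoted by $h_k(z)=\sum_th_{k,t}z^t$, and $H_s=0$ for $s<0$. In Section III we allow any model (2), rational or not.

Agent $i\in\{1,\dots,N\}$ measures a nonempty set $S_i$ of signals and obtains the record

$$x^{(i)}(t)=x_{S_i}(t)+w^{(i)}(t)+g^{(i)}(t).\tag{3}$$

Here $w^{(i)}$ is i.i.d., and $g^{(i)}$ is stationary Gaussian with absolutely summable covariance. Both have zero mean and unknown laws, and $\varepsilon,w^{(i)},g^{(i)}$ are mutually independent. The noise model of [1] is the case $g^{(i)}=0$. The *measurement graph* has the signals as nodes, two of them being adjacent when they belong to a common $S_i$.

Two models are *indistinguishable* if each record (3) has the same law under both. No exchange of local statistics such as covariances, cumulants or distributions can separate such models. Protocols which pass time-stamped samples are outside this setting.

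We call $H$ *identifiable* in a class if every indistinguishable model of the class has $H'=HK$ for a constant nonsingular $K$. Such a $K$ only changes the coordinates of $\varepsilon$, and in (1) the normalization $Q(0)=I$ forces $K=I$.

Let $T_r$ be the $r$-th cumulant tensor of $\varepsilon$, and let $T_r(v)=T_r[v,\dots,v]$. For the model (1), set

$$d=2(\nu_a+\nu_b+m\nu_p+\nu_q),\qquad \mathcal R=\{4d+3,\,4d+5,\dots,\,4d+3+2\ell\},$$

and $\bar r=\max\mathcal R$. For $r\in\mathcal R$ and $\tau\in\{0,\dots,d\}^{r-1}\setminus\{0\}$, consider

$$\operatorname{cum}\big(x_k(t),x_k(t+\tau_1),\dots,x_k(t+\tau_{r-1})\big)=\sum_{s\ge0}T_r[h_{k,s},h_{k,s+\tau_1},\dots,h_{k,s+\tau_{r-1}}].\tag{4}$$

The noises do not affect (4), because $r\ge3$ and $\tau\ne0$. Let $\kappa_k$ collect the numbers (4) for signal $k$, and let $\kappa$ collect all $\kappa_k$. Then

$$\kappa=\Psi(\omega)=\big(F_r(\theta)T_r\big)_{r\in\mathcal R},\qquad\omega=(\theta,(T_r)_{r\in\mathcal R})\in\Omega=\Theta\times\mathcal T,$$

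where $\mathcal T$ is the product of the spaces of symmetric tensors. Summing (4) in a state space realization shows that the matrices $F_r(\theta)$ are rational in $\theta$, without poles in $\Theta$.

The proposed algorithm is

$$\mu^{(i)}_k(t)=\mu^{(i)}_k(t-1)+\frac{I^{(i)}_k(t)}{n^{(i)}_k(t)}\big[X^{(i)}_k(t)-\mu^{(i)}_k(t-1)\big],\quad k\in S_i,\tag{5}$$

$$\kappa^{(i)}_k(t)=\sum_{j=1}^Nc_{ij}(t)\big[(1-\gamma_{jk})\kappa^{(j)}_k(t-1)+\gamma_{jk}\,\pi(\mu^{(j)}_k(t))\big],\tag{6}$$

$$\omega^{(i)}(t)\in\arg\min\big\{\|\Psi(\omega')-\kappa^{(i)}(t)\|:\ \omega'\in\Omega_{\sigma^{(i)}(t-1)}\big\},\tag{7}$$

$$\sigma^{(i)}(t)=\sigma^{(i)}(t-1)+I_{[\|\Psi(\omega^{(i)}(t))-\kappa^{(i)}(t)\|>t^{-1/4}]},\tag{8}$$

where:

- $X^{(i)}_k(t)$ lists the monomials of degree at most $\bar r$ in $x_k^{(i)}(t-d),\dots,x_k^{(i)}(t)$;
- $I^{(i)}_k(t)$ indicates that these $d+1$ samples were acquired, $n^{(i)}_k(t)=\sum_{s=1}^tI^{(i)}_k(s)$, and $0/0=0$;
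- $\pi$ is the polynomial map which expresses the cumulants (4) through moments;
- $\gamma_{jk}=1/2$ for $k\in S_j$, while otherwise $\gamma_{jk}=0$ and the last term of (6) is absent;
- $C(t)=[c_{ij}(t)]$ is a row stochastic, possibly random, matrix compatible with a directed communication graph $\mathcal G$;
- $\Omega_1\subset\Omega_2\subset\cdots$ are nonempty compact sets with union $\Omega$;
- $\sigma^{(i)}(0)=1$, and the other initial values are arbitrary.

Samples of different signals are never multiplied, so the sensors need no common time origin. The messages have a fixed dimension.

## III. IDENTIFIABILITY ANALYSIS

We begin with an assumption which covers bounded laws and finite Gaussian mixtures.

**A1)** There is $\beta>0$ such that $L(v)=E\exp(v^T\varepsilon)\le\exp(\beta\|v\|^2)$ for all $v\in\mathbb R^m$.

Then $L$ is entire on $\mathbb C^m$, and $|L|$ obeys the same bound there. Write $\varepsilon\simeq\varepsilon'$ if all cumulants of order $r\ge3$ coincide. Equivalently, $L=L'e^q$ for a quadratic form $q$. The *symmetry group* of the innovation is

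$$\Gamma=\{M\in GL_m(\mathbb R):\ M\varepsilon\simeq\varepsilon\}.$$

We say that $\varepsilon$ has a *Gaussian component* if, in some linear coordinates, $\varepsilon_1$ is Gaussian and independent of $(\varepsilon_2,\dots,\varepsilon_m)$.

Recall that the germs of holomorphic functions at a point of a finite-dimensional space $X$ form a unique factorization domain. Its units are the germs which do not vanish at the point [17]. For a prime germ $f$, let

$$D(f)=\{a\in X:\ f\text{ divides }\partial_af\},\qquad W(f)=D(f)^\perp\subset X^*.$$

The subspace $D(f)$ consists of the directions along which $\{f=0\}$ is a cylinder. Call $a\in\mathbb C^m$ *exceptional* if $a\in D(f)$ for a prime factor $f$ of $L$ at some point.

**A2)** For every $k$, the vectors $h_{k,t}$, $t\ge1$, span $\mathbb R^m$.

**A3)** None of the vectors $h_{k,0}$ is exceptional.

**Lemma 1:** (a) $W(uf)=W(f)$ for every unit $u$.

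(b) If $\rho$ is a surjective linear map and $f$ is prime, then $f\circ\rho$ is prime and $W(f\circ\rho)=\{\lambda\circ\rho:\lambda\in W(f)\}$.

(c) The exceptional vectors lie in countably many hyperplanes.

*Proof:* Assertion (a) follows from $\partial_a(uf)=u\,\partial_af+f\,\partial_au$.

For (b), choose coordinates $(v,v')$ centered at the base point, with $\rho(v,v')=v$. Setting $v'=0$ in a factorization of $f\circ\rho$ shows that one factor is nonzero at the base point. The same substitution shows that $f\circ\rho$ divides $(\partial_{\rho a}f)\circ\rho$ only if $f$ divides $\partial_{\rho a}f$. The converse is clear, so $D(f\circ\rho)=\rho^{-1}D(f)$.

For (c), choose a countable dense set of smooth points of $Z=\{L=0\}$. If $f$ is a prime factor of $L$, then $\{f=0\}$ contains a nonempty open subset of the smooth part of $Z$ on which $\nabla f\ne0$. Every $a\in D(f)$ is tangent to $Z$ there. It therefore lies in the tangent hyperplane at one of the chosen points. ∎

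*Remark 1:* Assumption A3) fixes dead times. For independent non-Gaussian components, the prime factors of $L$ have the form $v_j-\zeta$, and A3) says that no entry of $h_{k,0}$ vanishes. Some such convention is unavoidable, since delaying one entry of $h_k$ then leaves the law of $x_k$ unchanged.

In (1) with $\nu_q\ge m$, A2) holds for almost all $\theta$. Indeed, it is a rank condition, and it is met for $A=I$, $P=I$, generic $Q$, and all rows of $B$ equal to $[z\ 0\cdots0]$. For any law satisfying A1), Lemma 1(c) then gives A3) for almost all $\theta$ and almost all linear images of that law.

**Theorem 1:** Let two models satisfy A1)–A3), and let the record of agent $i$ have the same law under both. If $\varepsilon$ has no Gaussian component, there is a nonsingular $K_i$ such that

$$h'_k=h_kK_i\quad(k\in S_i),\qquad K_i\varepsilon'\simeq\varepsilon.$$

This includes the case in which $S_i$ is a single signal.

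*Proof:* Keep only the rows of $H$ and $H'$ indexed by $S_i$. For a finitely supported sequence $\alpha=(\alpha_t)$ of vectors in $\mathbb C^{S_i}$, set

$$\rho_s\alpha=\sum_tH_{t-s}^T\alpha_t,\qquad\Phi(\alpha)=\prod_{s\in\mathbb Z}L(\rho_s\alpha).$$

On each finite time window, $\sum_s\|\rho_s\alpha\|$ converges locally uniformly. Thus $\Phi$ is entire, and it is the moment generating function of the noise-free record. Let $\phi(\alpha_t)$ be its value on a sequence supported at the single instant $t$. The aim is to recover the one factor $L(\rho_0\alpha)$.

a) *Removal of the noises.* For small imaginary $\alpha$, divide the joint characteristic function of the record by the product of its single-instant marginals. The white noise cancels. What remains is $\Phi(\alpha)/\prod_t\phi(\alpha_t)$, multiplied by the exponential of a quadratic form. Comparing the two models and continuing analytically, we obtain

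$$\prod_sL(\rho_s\alpha)\prod_t\phi'(\alpha_t)=e^{q(\alpha)}\prod_sL'(\rho'_s\alpha)\prod_t\phi(\alpha_t)\tag{9}$$

for all finitely supported complex $\alpha$, with $q$ quadratic.

b) *Isolation of one factor.* Fix $\alpha^\circ$. Since $\rho_s\alpha^\circ$ and $\rho_s'\alpha^\circ$ tend to zero, there is $s_0$ such that all factors of (9) vanishing at $\alpha^\circ$ have their index in $[-s_0,s_0]$.

Let $\mathcal U$ be the span of the sequences supported in $[-s_0,s_0]$, together with the sequences

$$(H_{t-s}e)_t,\qquad(H'_{t-s}e)_t,\qquad e\in\mathbb C^m,\ |s|\le s_0.$$

This space is finite-dimensional. Choose a finite window $J$, containing $[-s_0,s_0]$ and the support of $\alpha^\circ$, such that restriction to $J$ is injective on $\mathcal U$. Let $X$ be the space of sequences $\alpha$ supported in $J$. Then $\mathcal U$ embeds in $X^*$. By A2), the maps $\rho_s,\rho'_s:X\to\mathbb C^m$ are surjective for $|s|\le s_0$.

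Factor both sides of (9) into primes at $\alpha^\circ\in X$. The factors with indices outside $[-s_0,s_0]$ multiply to a unit. Say that a subspace of $\mathcal U$ has *type $s$* if all its elements vanish before the instant $s$, and one of them is nonzero both at $s$ and at some later instant. A subspace has at most one type.

By Lemma 1(b), the prime factors of $L\circ\rho_s$ are the germs $f\circ\rho_s$, where $f$ is a prime factor of $L$ at $\rho_s\alpha^\circ$, and

$$W(f\circ\rho_s)=\{(H_{t-s}e)_t:\ e\in W(f)\}.$$

By A3), some $e\in W(f)$ has $H_0e\ne0$. By A2), this $e$ also has $H_te\ne0$ for some $t\ge1$. Hence the space has type $s$. The same holds for the prime factors of $L'\circ\rho'_s$. On the other hand, the space of a prime factor of $\phi(\alpha_t)$ or $\phi'(\alpha_t)$ is supported at one instant and has no type.

Unique factorization and Lemma 1(a) show that the two sides of (9) have the same prime factors of type 0, with the same multiplicities. Consequently,

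$$L\circ\rho_0=(\text{unit})\cdot L'\circ\rho'_0\quad\text{near }\alpha^\circ.\tag{10}$$

c) *Equality of cumulants.* Fix $\alpha$ and apply (10) at the points $\zeta\alpha$, $\zeta\in\mathbb C\setminus\{0\}$. The entire functions $\zeta\mapsto L(\zeta\rho_0\alpha)$ and $\zeta\mapsto L'(\zeta\rho'_0\alpha)$ equal one at the origin, and they have the same zeros with the same multiplicities. Both have order at most two. By Hadamard's factorization theorem, their quotient is the exponential of a polynomial of degree at most two. Therefore

$$T_r(\rho_0\alpha)=T'_r(\rho'_0\alpha)\qquad\text{for all }\alpha\text{ and all }r\ge3.\tag{11}$$

d) *Equality of the filters.* Now take real sequences. Suppose that $\rho'_0\alpha=0$ and $a=\rho_0\alpha\ne0$. Since $\rho_0$ is surjective, (11) gives $T_r(v+\zeta a)=T_r(v)$ for all real $v,\zeta$ and all $r\ge3$. For $v^TRa=0$ it follows that

$$L(v+\zeta a)=L(v)\exp(\zeta^2a^TRa/2).$$

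Thus $a^T\varepsilon$ is a Gaussian component, which is excluded.

Hence $\ker\rho'_0\subset\ker\rho_0$. Both kernels have codimension $m$, so $\rho'_0=K_i^T\rho_0$ with $K_i$ nonsingular. This means that $H'_t=H_tK_i$ for all $t$, and (11) becomes $K_i\varepsilon'\simeq\varepsilon$. ∎

Each agent thus knows its own rows of $H$, in its own coordinates for the innovation. It remains to decide when these coordinates can be aligned.

**Theorem 2:** Let a model (2) satisfy A1)–A3). Then $H$ is identifiable among all models (2) satisfying A1)–A3), for every choice of the noises in (3), if and only if:

(i) every signal is measured by some agent;

(ii) $\varepsilon$ has no Gaussian component;

(iii) the measurement graph is connected, or $\Gamma=\{I\}$.

Under (i) and (ii) alone, every indistinguishable model of this class has $h'_k=h_kM_kK$, where $K$ is nonsingular and $M_k\in\Gamma$ is constant on each connected component of the measurement graph.

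*Proof:* a) *Sufficiency.* Take $K_i$ from Theorem 1 and put $K=K_1$. Then

$$K_iK^{-1}\varepsilon\simeq K_i\varepsilon'\simeq\varepsilon,$$

so $K_iK^{-1}\in\Gamma$. If $k\in S_i\cap S_j$, then $h_kK_i=h_kK_j$, and A2) gives $K_i=K_j$. This proves the last assertion. Under (iii) all $M_k$ coincide, so $H$ is identifiable.

b) *Necessity.* In each case we keep the law of $\varepsilon$ and set $h'_k=h_kM_k$, with nonsingular matrices $M_k$ which are not all equal. Then $H'$ satisfies A2), and A2) also shows that $H'$ is not of the form $HK$.

If (i) fails, take $M_k=2I$ for an unmeasured signal and $M_k=I$ otherwise. This preserves A3) and all records.

If (iii) fails, take $M_k=M\in\Gamma\setminus\{I\}$ on one connected component and $M_k=I$ elsewhere. Since $L(M^Tv)$ and $L(v)$ differ by a factor without zeros, $M^T$ permutes the exceptional vectors. Hence A3) is preserved. For an agent in the chosen component, all cumulants of order at least three are unchanged, while the spectral density changes by

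$$H_{S_i}(MRM^T-R)H_{S_i}^*.$$

This matrix function is bounded and has absolutely summable Fourier coefficients. If $g^{(i)}$ has a sufficiently large spectral density, the change can be subtracted from it. The resulting models are indistinguishable.

If (ii) fails, use coordinates in which $\varepsilon_1$ is the Gaussian component. For some positive $\lambda\ne1$, take $M_k=\operatorname{diag}(\lambda,I)$ for the outputs and $M_k=\operatorname{diag}(1/\lambda,I)$ for the inputs. These matrices belong to $\Gamma$, so A3) is preserved. Only an independent Gaussian part of the signals changes, and the change is absorbed by the noises as before. ∎

**Corollary 1:** Let $\varepsilon$ be bounded and let A2), A3) hold. Suppose that every signal is measured and that each agent has exactly one sensor. For any fixed noises, $H$ is identifiable in the class A1)–A3) if and only if there is no $M\ne I$ such that $M\varepsilon$ has the law of $\varepsilon$.

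*Proof:* A bounded law has no Gaussian component. For real $v$ we have $0\le\log L(v)=O(\|v\|)$, so $L(M^Tv)=L(v)e^{q(v)}$ forces $q=0$. Hence $\Gamma$ is the group of exact symmetries, and the construction for (iii) requires no change of the noises. ∎

For example, let $\varepsilon$ take $m+1$ affinely independent values with distinct probabilities. A symmetry must fix each value, so $\Gamma=\{I\}$. For $m\ge2$ this law is not a nonsingular linear image of independent components, since it has fewer than $2^m$ atoms.

## IV. CONVERGENCE ANALYSIS

We return to the model (1) with given orders. Assumptions A1)–A3) are not used in this section.

Power series are identified with sequences on $\mathbb Z$ which vanish at negative times. For a finite-dimensional space $V$ of summable series and $U\in V^{\otimes r}$, put

$$\langle U\rangle(t_1,\dots,t_r)=\sum_{s\in\mathbb Z}U(t_1-s,\dots,t_r-s).$$

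The *diagonal* is the set $t_1=\dots=t_r$.

**Lemma 2:** Let $V,V'$ be spaces of summable power series. Let $a$ be a polynomial with $a(0)=1$ such that $af$ is a polynomial of degree at most $d$ for all $f\in V+V'$. Assume that $V$ contains no nonzero polynomial, and that it intersects trivially each of the $4d+1$ spaces

$$z^sV\quad(0<|s|\le d),\qquad z^sV'\quad(|s|\le d).\tag{12}$$

If $r\ge4d+3$, $U\in V^{\otimes r}$, $U'\in V'^{\otimes r}$, and $\langle U\rangle=\langle U'\rangle$ off the diagonal, then $U=0$.

*Proof:* Every linear functional on a finite-dimensional space of sequences is a finite combination of coordinates. Given $\lambda_1,\dots,\lambda_r\in V^*$, extend them to such combinations $\alpha_1,\dots,\alpha_r$ as follows.

Let $\alpha_1(f)$ be a combination of the coefficients $0,\dots,d$ of $af$, which determine $f\in V$. It involves only times $t\le d$, and it vanishes on $z^s(V+V')$ for $|s|>d$.

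Let $\alpha_2$ involve only times $t>d$. This is possible because $V$ contains no nonzero polynomial.

For each space in (12), let one of the remaining $\alpha_j$ vanish on it. This is possible because the space intersects $V$ trivially.

The functional $\alpha_1\otimes\dots\otimes\alpha_r$ involves no diagonal entry. It annihilates every term of $\langle U'\rangle$, and every term of $\langle U\rangle$ except the one with $s=0$. Hence $(\lambda_1\otimes\dots\otimes\lambda_r)U=0$ for arbitrary $\lambda_j$. ∎

Let $V_k=\{h_ke:e\in\mathbb R^m\}$. The elements of $V_k$ are ratios of polynomials:

- for the $j$-th input, the denominator is $P_j$ and the numerator has degree at most $d_k=\nu_q$;
- for the $j$-th output, the denominator is $A_j\prod_lP_l$ and the numerator has degree at most $d_k=\nu_b-1+(m-1)\nu_p+\nu_q$.

All these degrees are at most $d/2$. Call $e$ *typical* if, for every $k$, the numerator and denominator of $h_ke$ are coprime, both attain their degree bounds, and $h_{k,0}e\ne0$.

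**Lemma 3:** Let $\nu_p\ge2$. For $\theta$ outside a proper algebraic set:

(a) almost all $e$ are typical;

(b) $h_1e$ is not a polynomial for $e\ne0$, and $V_1\cap z^sV_1=\{0\}$ for $0<|s|\le d$.

*Proof:* Typicality is the nonvanishing of a polynomial in $(\theta,e)$, namely a product of coefficients and resultants. Assertion (b) amounts to finitely many full rank conditions on matrices polynomial in $\theta$. One example therefore suffices.

Take $Q=qI$ and let all entries of $B$ equal $zb$, where $q,b$ have degrees $\nu_q,\nu_b-1$ and $q(0)=b(0)=1$. Take the $P_l$ pairwise coprime and coprime with $bq$, of degree $\nu_p$ and with positive leading coefficients. Let each $P_l$ have two zeros of different moduli. For the $j$-th output,

$$h_je=\frac{bq}{A_j}\sum_l\frac{e_l}{P_l}.$$

For generic $A_j$, the vector $e=(1,\dots,1)$ is typical. If $e_l\ne0$, then $h_1e$ has poles at the zeros of $P_l$. Finally, $h_1e=z^sh_1e'$ implies $e_l=\zeta^se'_l$ at every zero $\zeta$ of $P_l$. For $s\ne0$ this forces $e=e'=0$. ∎

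**Theorem 3:** Let $\nu_p\ge2$, and let $n$, $m$ and the other orders be arbitrary. There is a proper algebraic set $\mathcal Z$ such that, for every $\omega\in\Omega\setminus\mathcal Z$, the equation $\Psi(\omega')=\Psi(\omega)$ has only the solution $\omega'=\omega$ in $\Omega$, and the Jacobian of $\Psi$ at $\omega$ has full column rank.

*Proof:* Fix $\theta$ as in Lemma 3, any $\theta'\in\Theta$, and $r\in\mathcal R$.

a) *Extension to all lags.* Regard $h_k$ as a linear map from $\mathbb R^m$ onto $V_k$. The number (4) is then $\langle h_k^{\otimes r}T_r\rangle(0,\tau)$.

Let $a$ be the product of the denominators of $h_k$ and $h'_k$. Then $a$, $ah_k$ and $ah_k'$ have degree at most $d$. For either model, the array (4) therefore satisfies the recurrence with coefficients $a$ in the variable $\tau_j$ whenever $\tau_j>d$. These recurrences never involve $\tau=0$. By induction, symmetry and shift invariance, $F_r(\theta)T_r=F_r(\theta')T'_r$ implies

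$$\langle h_k^{\otimes r}T_r\rangle=\langle h_k'^{\otimes r}T'_r\rangle\quad\text{off the diagonal, for all }k.\tag{13}$$

Lemma 2 with $V=V_1$ and $V'=\{0\}$ shows that $U\in V_1^{\otimes r}$ is determined by the off-diagonal part of $\langle U\rangle$. Since $h_1$ is injective, so is $F_r(\theta)$.

b) *Exclusion of delays.* If $e$ is typical and $h_ke\in z^sV'_k$, then $s=0$. Indeed, $h_{k,0}e\ne0$ gives $s\le0$. The numerator of $z^{-s}h_ke\in V'_k$ in lowest terms then has degree $d_k-s$, which gives $s\ge0$.

c) *Separation of parameters.* We claim that

$$\operatorname{range}F_r(\theta)\subset\operatorname{range}F_r(\theta')\quad\Longrightarrow\quad\theta'=\theta.\tag{14}$$

Assume the inclusion. For each $e\ne0$ there is a tensor $T'_r$ such that (13) holds with $T_r=e^{\otimes r}$.

Apply Lemma 2 with $V=\operatorname{span}\{h_1e\}$ and $V'=V'_1$. The conditions involving $V$ alone hold, while $(h_1e)^{\otimes r}\neq0$. Hence $h_1e\in z^sV'_1$ for some $|s|\le d$.

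A real vector space is not a finite union of proper subspaces, so $V_1\subset z^sV'_1$ for a single $s$. By b), $s=0$. Since $\dim V_1=m\ge\dim V'_1$, the two spaces coincide, and $h_1=h'_1K$ with $K$ nonsingular. The injectivity established in a) now gives $T'_r=(Ke)^{\otimes r}$.

For typical $e$ and any $k$, put $f=h_ke$ and $f'=h'_kKe$. By (13), $\langle f^{\otimes r}\rangle=\langle f'^{\otimes r}\rangle$ off the diagonal. The series $f$ is neither a polynomial nor proportional to a proper shift of itself. Lemma 2, applied to the spans of $f$ and $f'$, together with b), gives $f'=\lambda f$ for a real $\lambda$. Applied to $(1-\lambda^r)f^{\otimes r}$ with $V'=\{0\}$, it gives $\lambda^r=1$. As $r$ is odd, $\lambda=1$.

Thus $H=H'K$, and the input rows at $z=0$ give $K=I$. Comparing denominators for a typical $e$ yields $P'=P$ and $A'=A$. Then $Q'=Q$ and $B'=B$, which proves (14).

d) *Dimension count.* Consider the semialgebraic set of pairs $(\theta',T)\in\Theta\times\mathcal T$ such that $\theta'\ne\theta$ and

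$$F_r(\theta)T_r\in\operatorname{range}F_r(\theta')\quad\text{for all }r\in\mathcal R.$$

By (14), its fiber over each $\theta'$ is a subspace of codimension at least $|\mathcal R|=\ell+1$. Since $\dim\Theta=\ell$, this set and its projection to $\mathcal T$ have dimension less than $\dim\mathcal T$ [18].

For $T$ outside the projection, $\Psi(\omega')=\Psi(\omega)$ implies $\theta'=\theta$, and then $T'=T$ by a). The set of $\omega$ at which uniqueness fails is semialgebraic, and it is null by Fubini's theorem. It therefore lies in a proper algebraic set.

Finally, suppose that the Jacobian of $\Psi$ had deficient column rank everywhere. The constant rank theorem would give fibers of positive dimension throughout an open set, contradicting uniqueness. Hence some minor of order $\dim\Omega$ is a nonzero rational function. We add its zeros to $\mathcal Z$. ∎

*Remark 2:* The condition $\omega\notin\mathcal Z$ is also generic among actual laws. The moments of orders $2,\dots,\bar r$ of finitely supported zero mean laws form a convex set with nonempty interior, and moments are in polynomial bijection with cumulants. For almost every $\theta$, any law with $\bar r$ moments can therefore be moved outside $\mathcal Z$ by an arbitrarily small admixture of such a law.

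The algorithm is analyzed under the following assumptions.

**A4)** The vectors $\varepsilon(t)$ and $w^{(i)}(t)$ have finite moments of order $2\bar r$.

**A5)** For every signal $k$, each node of $\mathcal G$ is reachable from an agent measuring $k$. There are $c_0>0$ and $t_0<\infty$ such that $c_{ii}(t)\ge c_0$ for all $i,t$, and every link of $\mathcal G$ has weight at least $c_0$ at least once in any $t_0$ consecutive instants.

**A6)** The indicators $I^{(i)}_k(t)$ are independent of the signals and noises, and $\liminf_t n^{(i)}_k(t)/t>0$ almost surely for $k\in S_i$.

**Theorem 4:** Let $\nu_p\ge2$ and $\omega\notin\mathcal Z$, and let A4)–A6) hold. Then, for every agent $i$ and every $\delta<1/2$, the $\theta$-component of the estimate (7) satisfies

$$\|\theta^{(i)}(t)-\theta\|=o(t^{-\delta})\quad\text{almost surely.}$$

*Proof:* We may take $1/4<\delta<1/2$.

a) *Local estimates.* The joint cumulants of each record, up to order $2\bar r$, are absolutely summable over the lags. The covariance of monomials from two windows is a finite sum of products of cumulants, each product containing a cumulant which involves both windows [19, Theorem 2.3.2]. Every component of $X^{(i)}_k(t)$ therefore has an absolutely summable covariance function.

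Condition on the indicators. A sum of any $j$ consecutive acquired terms then has variance $O(j)$, uniformly in its position. By the Rademacher–Menshov inequality in the form of [20], the maximum of the first $j$ centered partial sums has second moment $O(j\log^2j)$. The Borel–Cantelli lemma along powers of two shows that these sums are $o(j^{1-\delta})$ almost surely.

Recursion (5) computes their averages, and $\pi$ is polynomial. By A6),

$$\pi(\mu^{(i)}_k(t))-\kappa_k=o(t^{-\delta}).$$

b) *Consensus.* Fix one component of $\kappa_k$, and let $\Lambda=\operatorname{diag}(\gamma_{1k},\dots,\gamma_{Nk})$. The vector of the agents' errors obeys

$$\tilde\kappa(t)=C(t)(I-\Lambda)\tilde\kappa(t-1)+o(t^{-\delta}).\tag{15}$$

Let $\Pi(t)$ be the transition matrix of (15) from an arbitrary starting time, and put $\xi(t)=\mathbf 1-\Pi(t)\mathbf 1$. Then $0\le\xi(t)\le\mathbf 1$ and

$$\xi(t)=C(t)\big[(I-\Lambda)\xi(t-1)+\Lambda\mathbf 1\big]\ge C(t)\xi(t-1).$$

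After one step, $\xi_j\ge c_0/2$ at each agent measuring $k$. By A5), this lower bound loses at most a factor $c_0$ per step, and it crosses each outgoing link within $t_0$ steps. After $1+Nt_0$ steps we therefore have

$$\|\Pi\|_\infty\le1-\tfrac12c_0^{1+Nt_0}.$$

Thus (15) is uniformly exponentially stable, and $\kappa^{(i)}(t)-\kappa=o(t^{-\delta})$.

c) *Truncations and rate.* Suppose that $\sigma^{(i)}(t)\to\infty$. Eventually $\omega$ is feasible in (7), and by b) the residual is then below $t^{-1/4}$. Recursion (8) stops increasing, which is a contradiction.

Hence $\sigma^{(i)}(t)$ is eventually equal to a constant $\sigma$, and from then on the residual is at most $t^{-1/4}$. Every limit point of $\omega^{(i)}(t)$ in the compact set $\Omega_\sigma$ solves $\Psi(\omega')=\kappa$. Theorem 3 gives $\omega^{(i)}(t)\to\omega$, and in particular $\omega\in\Omega_\sigma$. By minimality,

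$$\|\Psi(\omega^{(i)}(t))-\Psi(\omega)\|\le2\|\kappa^{(i)}(t)-\kappa\|=o(t^{-\delta}).$$

Since the Jacobian at $\omega$ has full column rank, $\|\omega^{(i)}(t)-\omega\|$ obeys the same estimate. ∎

*Remark 3:* The cumulant orders in $\mathcal R$ are those required by the proof, and (7) is a nonconvex problem. Computational and statistical efficiency are not claimed. Theorems 3 and 4 concern generic points of the full parametrization (1), so systems with a prescribed sparsity pattern would require a separate analysis.
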